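# A Short Proof of a Corrected Oracle Inequality for Targeted Selection of the Causal Dose–Response Curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** Díaz and van der Laan select among estimators of a causal dose–response curve by minimizing a cross-validated targeted minimum loss–based estimator (CV-TMLE) of the risk. Their main theorem is an oracle inequality for this selector. That theorem cannot be proved at its stated strength, because it is false. We give a counterexample to it, and to its corollary on asymptotic optimality, in which all functions are bounded and both nuisance estimators are consistent. The missing term is the product of the error in the treatment mechanism and the fitted fluctuation coefficient. Under explicit regularity conditions, we prove a corrected inequality in about a page, using Bernstein's inequality, the mean value theorem and the Cauchy–Schwarz inequality. The corrected inequality holds sample by sample, has leading constant one, and dispenses with one of the published error terms. Its order is attained in the counterexample.

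**Keywords:** causal inference, dose–response curve, cross-validation, TMLE, oracle inequality

## 1 Introduction

The risk of an estimator of the causal dose–response curve (CDRC) involves counterfactual outcomes. Choosing among estimators by cross-validation therefore requires estimates of two nuisance functions, the outcome regression and the treatment mechanism. An oracle inequality measures how much is lost, relative to the best candidate, through sampling noise and through errors in these estimates.

Oracle inequalities for cross-validation were developed by van der Laan and Dudoit [2], who allow losses with nuisance parameters, and by van der Vaart et al. [3]. Foster and Syrgkanis [4] give a general theory for orthogonal losses. Díaz and van der Laan [1] instead estimate the risk by the CV-TMLE of Zheng and van der Laan [5]. This method updates the outcome regression separately for each candidate, so the updates must be compared with one another. Later targeted methods use one update for a whole class of candidates [6, 7] or target a spline projection of the curve [8]. We know of no other proof, and no earlier correction, of the main result of [1], its Theorem 2.

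The aim of this article is a simpler proof of that theorem. This aim cannot be met literally, since the published statement is false. We refute it, give a short proof of a corrected statement, and recover the published inequality in two special cases. Every additional hypothesis is listed in Section 3.1.

The argument in [1] uses an influence function expansion, an auxiliary oracle theorem, three remainder terms and two maximal inequalities. Ours uses one concentration bound followed by a deterministic calculation. From [1] we keep two ideas: subtracting the score equation at the true curve from the score equation at a candidate, and finishing with a quadratic inequality. Combining Bernstein's inequality with a union bound is standard in hold-out selection [2, 3, 9]. The step we add is an elementary bound on the distance between two targeted regressions.

Section 2 defines the selector. Section 3 states the corrected inequality and its consequences. Section 4 gives the counterexample, and Section 5 concludes. The proofs are in Appendices A and B.

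## 2 Definition and estimation of the risk

### 2.1 The risk of a candidate estimator

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, with $Y\in[0,1]$. Let $g_0$ be the conditional density of $A$ given $W$ with respect to a measure $\mu$, and let $\bar Q_0(A,W)=E(Y\mid A,W)$. For a subvector $Z$ of $W$, the CDRC is identified as
$$\psi_0(a,Z)=E\{\bar Q_0(a,W)\mid Z\}.$$
Fix a weight $h(a,z)\ge0$ with $\int h(a,z)\,d\mu(a)=1$.

Let $S$ be uniform over a fixed finite set of splits into a training sample $T_S$ and a validation sample $V_S$. Each training sample yields nuisance estimates $\hat g$ and $\hat Q$, and candidate curves $\psi_k(a,Z)$, $k=1,\dots,K_n$. We suppress their dependence on $S$. For functions that may depend on the split, write
$$P_nf=E_S\mathbb P_{V_S}f,\qquad Pf=E_SP_0f,\qquad \langle f,f'\rangle=P\!\int ff'h\,d\mu,\qquad \|f\|^2=\langle f,f\rangle,$$
where $\mathbb P_{V_S}$ is the empirical distribution of the validation sample. The operator $P$ integrates over a new observation with the sample held fixed. Expectation over the sample is denoted by $E$.

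Put $w=h/\hat g$ and $\gamma=1-g_0/\hat g$. For functions $f(A,W)$ and $\psi(A,Z)$, the definitions give
$$Pwf=\langle1-\gamma,f\rangle,\qquad \langle\psi,\bar Q_0\rangle=\langle\psi,\psi_0\rangle. \tag{1}$$
Up to a term common to all candidates, the conditional risk of $\psi_k$ is $\|\psi_k\|^2-2\langle\psi_k,\bar Q_0\rangle$. By (1), its excess over the risk of $\psi_0$ is $r_k^2$, where
$$r_k=\|\psi_k-\psi_0\|.$$
This excess risk is written $\hat R_0(\hat\Psi_k,\psi_0)$ in [1]. The oracle selector $\tilde k$ minimizes $r_k$ over $1\le k\le K_n$.

### 2.2 Cross-validated TMLE

Let $B\subset\mathbb R$ be a finite grid. For $k=0,1,\dots,K_n$, define
$$\operatorname{logit}Q_{k,\varepsilon}=\operatorname{logit}\hat Q-2\varepsilon w\psi_k .$$
Let $\hat\varepsilon_k$ minimize the loss $-P_n\{Y\log Q_{k,\varepsilon}+(1-Y)\log(1-Q_{k,\varepsilon})\}$ over $B$, and put $Q_k^*=Q_{k,\hat\varepsilon_k}$. The CV-TMLE of the risk is
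$$\hat R(\psi_k)=P_n\int(\psi_k^2-2\psi_kQ_k^*)\,h\,d\mu,$$
and the selector $\hat k$ minimizes it over $1\le k\le K_n$. The index $k=0$ serves only in the analysis.

The loss is convex in $\varepsilon$, and half its derivative is the score
$$s_k(\varepsilon)=P_nw\psi_k(Y-Q_{k,\varepsilon}),\qquad\text{with}\qquad s_k'(\varepsilon)=2P_nw^2\psi_k^2Q_{k,\varepsilon}(1-Q_{k,\varepsilon}). \tag{2}$$
A minimizer over a grid need not solve the score equation, so we record the residual
$$s=\max_{k\in\{0,\hat k,\tilde k\}}|s_k(\hat\varepsilon_k)|.$$
Finally, let $M_n=K_n|B|$ and $\ell_n=1+\log M_n$.

## 3 Oracle inequality and asymptotic optimality of the CV-TMLE selector

Let $\|f\|_{0,S}^2=Phf^2$ and $\eta=\|\hat g-g_0\|_{0,S}$. Theorem 2 of [1] assumes that $h/\hat g$, $h/g_0$, $\psi_0$, $\bar Q_0$ and $\hat Q$ are bounded and that $|B|$ is a power of $n$. It asserts that, for each $\delta>0$,
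$$
\begin{aligned}
\sqrt{Er_{\hat k}^2}-\sqrt{(1+2\delta)Er_{\tilde k}^2}\ \lesssim\ &\sqrt{\frac{\ell_n}{n}}+\sqrt{\frac{\ell_n\,E\eta}{\sqrt n}}+E\eta\;E\|Q_{\bar k}^*-\bar Q_0\|_{0,S}\\
&+E\|(\hat g-g_0)(Q_0^*-\bar Q_0)\|_{0,S}.
\end{aligned}\tag{3}
$$
Here $\bar k$ is the less favorable of $\hat k$ and $\tilde k$, and the constant may depend on $\delta$. We read the second term on the left with the oracle index, as in the published proof. With $\hat k$ in both terms the assertion would be empty.

The following theorem replaces (3). From now on, $\lesssim$ hides a factor that depends only on the constants in the hypotheses.

**Theorem 1 (Oracle inequality).** *Assume that there is a constant $C$ such that, with probability one:*

1. *$h/\hat g$, $g_0/\hat g$, $|\psi_k|$ and $n/|V_S|$ are at most $C$, for all $k$ and $S$;*
2. *$|\operatorname{logit}\hat Q|\le C$ and $B\subset[-C,C]$;*
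3. *$Pw^2\psi_0^2\ge1/C$.*

*Define*
$$e_k=\|Q_k^*-\bar Q_0\|+|\hat\varepsilon_k|,\qquad \mathrm{Rem}=\|\gamma\|\max(e_{\hat k},e_{\tilde k})+\|\gamma(Q_0^*-\bar Q_0)\|.$$
*Then there is a random variable $\xi\ge0$ with $E\xi^2\lesssim\ell_n/n$ such that, with probability one,*
$$r_{\hat k}-r_{\tilde k}\lesssim\xi+\sqrt s+\mathrm{Rem}. \tag{4}$$
*In particular,*
$$\sqrt{Er_{\hat k}^2}-\sqrt{Er_{\tilde k}^2}\lesssim\sqrt{\frac{\ell_n}{n}}+\sqrt{Es}+\sqrt{E\,\mathrm{Rem}^2}. \tag{5}$$

The proof is in Appendix A. To compare (5) with (3), suppose that $g_0\ge1/C$, as the proof in [1] does. Then
$$\|f\|\lesssim\|f\|_{0,S},\qquad|\gamma|\lesssim|\hat g-g_0|. \tag{6}$$
Thus Rem is bounded by the two products appearing in (3), plus the new term $\eta|\hat\varepsilon_{\bar k}|$. In (5) these products enter through their root mean square, and the score residual is explicit. On the other hand, the factor $1+2\delta$ and the second term on the right of (3) have disappeared.

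Since $r_{\tilde k}\le r_{\hat k}$, inequality (5) immediately gives the following.

**Corollary 1 (Asymptotic optimality).** *Under assumptions 1–3, if $\ell_n/n+Es+E\,\mathrm{Rem}^2=o(Er_{\tilde k}^2)$, then $Er_{\hat k}^2/Er_{\tilde k}^2\to1$.*

The new term is still of second order. For nondegenerate candidates, the correction amounts to using the initial regression in place of the targeted ones.

**Corollary 2 (Initial estimators).** *If, in addition to assumptions 1–3, $Pw^2\psi_k^2\ge1/C$ for all $k$, then Theorem 1 holds with Rem replaced by*
$$\mathrm{Rem}'=\|\gamma\|\,\|\hat Q-\bar Q_0\|+\|\gamma(\hat Q-\bar Q_0)\|.$$

**Corollary 3 (The published inequality).** *Suppose that assumptions 1–3 hold, $g_0\ge1/C$ and $Es\lesssim\ell_n/n$. Then (3) holds, even with $\delta=0$, in each of the following cases:*

*(a) $E\eta^2\lesssim\ell_n/n$, as when $g_0$ is known or estimated at a parametric rate;*

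*(b) the hypothesis of Corollary 2 holds and $\eta\,\|\hat Q-\bar Q_0\|_\infty^2\lesssim\ell_n/\sqrt n$ with probability one.*

### 3.1 Discussion of the assumptions

1. The bound on $h/\hat g$ is stated in [1]. Bounded candidates and validation samples of size proportional to $n$ are used there implicitly. We add the bound on $g_0/\hat g$. It holds when $\hat g=g_0$, or when $g_0$ is bounded above and $\hat g$ is bounded away from zero.

2. Assumption 2 is added. Proposition 1 below shows that it cannot simply be dropped, even when $g_0$ is known.

3. Assumption 3 is added, but it is essentially automatic for a fixed $P_0$. If $\hat g$ is a conditional density, Hölder's inequality gives
$$Pw^2\psi_0^2\ge\Big\{P_0\int(h^2\psi_0^2g_0)^{1/3}d\mu\Big\}^3.$$
The right side is a positive constant unless $h\psi_0=0$ almost surely.

4. The proof in [1] treats $s$ as zero, whereas Theorem 1 makes no assumption on it. Suppose that $B$ has mesh at most $1/n$ and that $\hat\varepsilon_k$ is not an endpoint of $B$. The loss then has a stationary point between the two neighbors of $\hat\varepsilon_k$, so (2) gives
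$$|s_k(\hat\varepsilon_k)|\lesssim1/n. \tag{7}$$

## 4 A counterexample to the published inequality

Consider the data generating process with independent components
$$W\sim U(0,1),\qquad A\sim U(0,1),\qquad Y\sim\mathrm{Ber}(1/2).$$
Take $Z$ empty, $\mu$ Lebesgue measure on $(0,1)$, and $h=1$. Then $g_0=1$ and $\bar Q_0=\psi_0=1/2$. Let $n$ be large and even, use two folds of equal size, and let $B$ consist of $n^2$ equally spaced points from $-1$ to $1$.

Put $\lambda=n^{-1/10}$ and $\sigma(a)=\operatorname{sign}(a-1/2)$. Define the nuisance estimates and two candidates by
$$\hat g=1+\lambda\sigma,\qquad\operatorname{logit}\hat Q=\frac{\lambda}{\hat g},\qquad\psi_k=\frac{1-t_k\sigma}{2},\qquad t_1=\lambda^{5/2},\quad t_2=\frac{\lambda^2}{2}. \tag{8}$$
All of them are uniformly consistent. The hypotheses of Theorem 2 of [1] hold, and so do assumptions 1–3.

**Theorem 2 (Failure of the published inequality).** *In this example $Es=O(1/n)$, and*
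$$\sqrt{Er_{\hat k}^2}\sim\tfrac14n^{-1/5},\qquad\sqrt{Er_{\tilde k}^2}\sim\tfrac12n^{-1/4}.$$
*The right side of (3) is $O(n^{-3/10}\sqrt{\log n})$, even if its expectations are replaced by root mean squares and $\bar k$ by a maximum over all $k$. Hence (3) fails for every $\delta>0$.*

The proof is in Appendix B. The four conditions of Corollary 1 of [1] require the square of each term on the right of (3) to be $o(Er_{\tilde k}^2)$. They hold here, yet $Er_{\hat k}^2/Er_{\tilde k}^2\to\infty$, so that corollary also fails. The new term $\|\gamma\||\hat\varepsilon_k|$ has order $\lambda^2=n^{-1/5}$, so the two sides of (5) have the same order.

The faulty step in [1] follows its equation (28). That equation calls for a bound on the norm of $Q_k^*-Q_0^*$, but the argument after it bounds only the weighted mean $Pw\psi_0(Q_k^*-Q_0^*)$. In our example $Q_2^*-Q_0^*$ is $\lambda^3\sigma/8$ to first order. This term has mean zero, but its norm is not zero.

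Three further differences between Theorem 1 and the published statement are also needed.

**Proposition 1.** *Inequality (5) becomes false if (a) the term $\sqrt{Es}$ is omitted, or (b) assumption 2 is omitted, or (c) $\sqrt{E\,\mathrm{Rem}^2}$ is replaced by $E\,\mathrm{Rem}$.*

## 5 Discussion

The qualitative conclusion of [1] survives. Under the conditions of Corollary 1, the CV-TMLE selector is asymptotically as good as the oracle. However, accuracy of the targeted regressions is not enough. Each candidate is fluctuated in its own direction, and the resulting differences between candidates are proportional to the size of the fluctuation. On the basis of simulations for a different estimand, Qiu [10] has suggested monitoring that size. Theorem 1 gives a reason to do so in estimator selection.

We have not determined whether the bound on $g_0/\hat g$, or the dependence of the constant on assumption 3, can be removed. Our results do not concern the asymptotic linearity theorem of [1].

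## Appendix A

The only external result we need is Bernstein's inequality [11, Theorem 2.10]. If $X_1,\dots,X_\nu$ are i.i.d. with $|X_i|\le D$, then for each $x>0$, with probability at least $1-2e^{-x}$,
$$|\bar X-EX_1|\le\sqrt{2xEX_1^2/\nu}+Dx/\nu .$$

**Lemma 1.** *Suppose that $|V_S|\ge n/C$. For each split, let $f_1,\dots,f_N$ be functions of $O$ that are determined by the training sample and bounded by $D>0$. Then there is a random variable $\xi\ge0$ with $E\xi^2\le C(1+\log2N)/n$ such that*
$$|(P_n-P)f_j|\le\xi\sqrt{2Pf_j^2}+D\xi^2\qquad\text{for all }j.$$

**Proof.** Let $\xi_S$ be the least nonnegative number such that $|(\mathbb P_{V_S}-P_0)f_j|\le\xi_S(2P_0f_j^2)^{1/2}+D\xi_S^2$ for all $j$. Conditionally on the training sample, Bernstein's inequality and a union bound give $\Pr(|V_S|\xi_S^2>x)\le\min(1,2Ne^{-x})$. Integrating over $x$ gives $|V_S|E\xi_S^2\le1+\log2N$. Take $\xi^2=E_S\xi_S^2$ and average over $S$, using the Cauchy–Schwarz inequality. $\square$

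**Proof of Theorem 1.** Jensen's inequality, (1) and assumption 1 give, for functions of $(A,W)$,
$$P\Big(\int fh\,d\mu\Big)^2\le\|f\|^2,\qquad P(wf)^2\lesssim\|f\|^2,\qquad|Pwff'|\lesssim\|f\|\|f'\|,\qquad\|\gamma\|\lesssim1. \tag{9}$$
Apply Lemma 1 to the functions
$$
\begin{aligned}
f_1&=\int\{\psi_k^2-2\psi_kQ_{k,\varepsilon}-\psi_0^2+2\psi_0Q_{0,\varepsilon'}\}\,h\,d\mu,\\
f_2&=w\psi_k(Y-Q_{k,\varepsilon})-w\psi_0(Y-Q_{0,\varepsilon'}),
\end{aligned}
$$
for $1\le k\le K_n$ and $\varepsilon,\varepsilon'\in B$. There are at most $2M_n^2$ of them, so $E\xi^2\lesssim\ell_n/n$. The rest of the proof of (4) is deterministic.

Put $\zeta=\xi+\sqrt s$. Since $r_{\hat k}\lesssim1$, we may assume that $\zeta\le1$. Fix $k\in\{\hat k,\tilde k\}$, take $(\varepsilon,\varepsilon')=(\hat\varepsilon_k,\hat\varepsilon_0)$, and write
$$\Delta=\psi_k-\psi_0,\qquad U=Q_k^*-Q_0^*,\qquad\rho=\zeta(r_k+\|U\|+\zeta).$$
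The function $F=\psi_k(Q_k^*-\bar Q_0)-\psi_0(Q_0^*-\bar Q_0)$ can be written in two ways:
$$F=\Delta(Q_k^*-\bar Q_0)+\psi_0U=\Delta(Q_0^*-\bar Q_0)+\psi_kU. \tag{10}$$

*Step 1: sampling error.* We have
$$f_1=\int\{\Delta(\psi_k+\psi_0-2Q_k^*)-2\psi_0U\}\,h\,d\mu,\qquad f_2=w\{\Delta(Y-Q_k^*)-\psi_0U\}.$$
By (9) and Lemma 1, $|(P_n-P)f_j|\lesssim\rho$ for $j=1,2$. The definitions and (1) give
$$P_nf_1=\hat R(\psi_k)-\hat R(\psi_0),\qquad Pf_1=r_k^2-2PwF-2\langle\gamma,F\rangle,$$
and also $|P_nf_2|\le2s\le2\rho$ and $Pf_2=-PwF$. Therefore
$$|PwF|\lesssim\rho,\qquad|\hat R(\psi_k)-\hat R(\psi_0)-r_k^2|\lesssim\rho+|\langle\gamma,F\rangle|. \tag{11}$$

*Step 2: distance between the two updates.* By assumptions 1 and 2, the logits of $Q_k^*$ and $Q_0^*$ are bounded. The mean value theorem thus gives a function $v$ with $1\lesssim v\le1/4$ such that
$$U=-2vw\{(\hat\varepsilon_k-\hat\varepsilon_0)\psi_0+\hat\varepsilon_k\Delta\}. \tag{12}$$
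Multiply by $w\psi_0$ and apply $P$. Assumption 3 gives $Pvw^2\psi_0^2\gtrsim1$, so
$$|\hat\varepsilon_k-\hat\varepsilon_0|\lesssim|Pw\psi_0U|+|\hat\varepsilon_k|r_k\lesssim|PwF|+e_kr_k,$$
where the second inequality uses the first form in (10). Substituting into (12) and using (11), we obtain
$$\|U\|\lesssim e_kr_k+\rho. \tag{13}$$
The quantities $e_k$, $r_k$, $\|U\|$ and $\zeta$ are bounded. Hence $\rho\lesssim\zeta$, and (13) gives $\|U\|\lesssim r_k+\zeta$. By the definition of $\rho$,
$$\rho\lesssim\zeta(r_k+\zeta). \tag{14}$$

*Step 3: comparison of the selectors.* By the second form in (10), the Cauchy–Schwarz inequality and (13),
$$|\langle\gamma,F\rangle|\lesssim r_k\|\gamma(Q_0^*-\bar Q_0)\|+\|\gamma\|\|U\|\lesssim r_k\,\mathrm{Rem}+\rho.$$
Put $b=\zeta+\mathrm{Rem}$. Then (11) and (14) give
$$|\hat R(\psi_k)-\hat R(\psi_0)-r_k^2|\lesssim b(r_k+b),\qquad k\in\{\hat k,\tilde k\}.$$
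Since $\hat R(\psi_{\hat k})\le\hat R(\psi_{\tilde k})$, it follows that
$$r_{\hat k}^2-r_{\tilde k}^2\lesssim b(r_{\hat k}+r_{\tilde k}+b).$$
If $r_{\hat k}+r_{\tilde k}\le b$, then (4) is immediate. Otherwise, dividing by $r_{\hat k}+r_{\tilde k}$ gives (4). Minkowski's inequality then gives (5). $\square$

**Proof of Corollary 2.** Add the functions $w\psi_k(Y-Q_{k,\varepsilon})$, for $0\le k\le K_n$ and $\varepsilon\in B$, to the family used above. Again assume that $\zeta\le1$. For $k\in\{0,\hat k,\tilde k\}$, Lemma 1 gives $|Pw\psi_k(\bar Q_0-Q_k^*)|\lesssim\zeta$. As in (12), $Q_k^*-\hat Q=-2v\hat\varepsilon_kw\psi_k$ with $1\lesssim v\le1/4$. Hence
$$\|Q_k^*-\hat Q\|_\infty\lesssim|\hat\varepsilon_k|\lesssim|Pw\psi_k(Q_k^*-\hat Q)|\lesssim\zeta+\|\hat Q-\bar Q_0\|.$$
The triangle inequality now gives $\mathrm{Rem}\lesssim\zeta+\mathrm{Rem}'$. $\square$

**Proof of Corollary 3.** Use (5) and (6). In case (a), $\mathrm{Rem}\lesssim\eta$, so the first term on the right of (3) dominates $\sqrt{E\,\mathrm{Rem}^2}$. In case (b),
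$$(\mathrm{Rem}')^2\lesssim\eta^2\|\hat Q-\bar Q_0\|_\infty^2\lesssim\eta\,\ell_n/\sqrt n,$$
so the second term dominates the root mean square of $\mathrm{Rem}'$. $\square$

## Appendix B

In this appendix, integrals are over $a\in(0,1)$. For $\psi=(1-t\sigma)/2$ with update $Q^*$ depending only on $a$, the definition of $\hat R$ reduces to
$$\hat R(\psi)=-\frac14+\frac{t^2}{4}-2\int\psi\,(Q^*-\tfrac12). \tag{15}$$

**Proof of Theorem 2.** Put $t_0=0$. Then $0\le t_k\le\lambda^2$ for $k=0,1,2$, and $n^{-1/2}=\lambda^5$. By (8),
$$\operatorname{logit}Q_{k,\varepsilon}=w(\lambda-\varepsilon+\varepsilon t_k\sigma),\qquad w=1+O(\lambda),\qquad w\psi_k=\tfrac12+O(\lambda).$$
In particular, $Q_{k,\lambda}=\frac12+\lambda t_k\sigma/4+O(\lambda^4)$. Because $\int\sigma=0$, the score $s_k(\lambda)$ has mean $O(\lambda^4)$. Its variance is $O(1/n)$.

By (2), $s_k'$ is bounded below by a positive constant on $[-1,1]$. The minimizer of the loss over this interval is therefore within $O(|s_k(\lambda)|)$ of $\lambda$. By convexity, the grid minimizer is within $1/n$ of that point. Thus
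$$|\hat\varepsilon_k-\lambda|\lesssim|s_k(\lambda)|+1/n.$$
By Chebyshev's inequality, $\hat\varepsilon_k$ is an endpoint of $B$ with probability $O(1/n)$. The scores are bounded, so (7) gives $Es=O(1/n)$. It also follows that
$$Q_k^*=\tfrac12+\lambda t_k\sigma/4+d_k,\qquad E\|d_k\|_\infty^2=O(\lambda^8). \tag{16}$$
Hence $\max_k\|Q_k^*-\bar Q_0\|_\infty$ has root mean square $O(\lambda^3)$. Since $|\hat g-g_0|=\lambda$ and $\ell_n=O(\log n)$, the right side of (3) is
$$O\big(\lambda^5\sqrt{\log n}+\lambda^3\sqrt{\log n}+\lambda^4\big)=O\big(n^{-3/10}\sqrt{\log n}\big).$$

To identify the selected candidate, let $G_k=w\psi_k(Q_k^*-\frac12)$. This function has the form $\alpha_k+\beta_k\sigma$, and (16) gives $\beta_k=\lambda t_k/8+O_P(\lambda^4)$. Moreover,
$$\alpha_k+\beta_kP_n\sigma=P_nG_k=P_nw\psi_k(Y-\tfrac12)-s_k(\hat\varepsilon_k)=O_P(\lambda^5).$$
Since $P_n\sigma=O_P(\lambda^5)$, we get $\alpha_k=O_P(\lambda^5)$. The integral in (15) equals $\int(1+\lambda\sigma)G_k=\alpha_k+\lambda\beta_k$. Consequently,
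$$\hat R(\psi_k)=-\frac14+\frac{t_k^2-\lambda^2t_k}{4}+O_P(\lambda^5). \tag{17}$$
The middle term is $O(\lambda^{9/2})$ for $k=1$ and equals $-\lambda^4/16$ for $k=2$. Hence $\Pr(\hat k=2)\to1$. Finally, $r_2=\lambda^2/4$ and $r_1=\lambda^{5/2}/2$, which gives the stated rates. $\square$

**Proof of Proposition 1.** Each part modifies the example of Section 4.

(a) Take $\hat g=g_0$, $\hat Q=3/4$, $B\subset[-1/n,1/n]$, $\psi_1=1/2$ and $\psi_2=3/4$. Then $\hat R(\psi_1)\to-1/2$ and $\hat R(\psi_2)\to-9/16$, uniformly in the sample. For large $n$ we have $r_{\hat k}=1/4$, while $r_{\tilde k}=\mathrm{Rem}=0$.

(b) Take $Y\equiv1/2$, $\hat g=g_0$ and $\operatorname{logit}\hat Q=T$, where $T=n^{1/3}$. Let $B$ consist of $n^3$ equally spaced points from $-n$ to $n$. Use the three candidates $\psi=(1-t\sigma)/2$ with $t\in\{0,\pm1/T\}$.

The fluctuated logit $T-\varepsilon+\varepsilon t\sigma$ is positive at $\varepsilon=T-2$ and negative at $\varepsilon=T+2$. The score therefore changes sign between these points, so $\hat\varepsilon=T+O(1)$ and $s=O(1/n)$. The two values of $\operatorname{logit}Q^*$ are bounded and differ by $2Tt+o(1)$.

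Write $\psi(Q^*-\frac12)=\alpha+\beta\sigma$. Then $\beta=0$ if $t=0$. Otherwise, for large $n$, $\beta$ has the sign of $t$ and is bounded away from zero. The score gives $\alpha+\beta P_n\sigma=O(1/n)$, so (15) becomes
$$\hat R(\psi)=-\tfrac14+t^2/4+2\beta P_n\sigma+O(1/n).$$
Now $\sqrt nP_n\sigma$ is asymptotically standard normal and $t^2\le n^{-2/3}$. A candidate with $t\ne0$ is thus selected with probability tending to one. The left side of (5) is asymptotic to $n^{-1/3}/2$, while the right side is $O(\sqrt{\log n/n})$.

(c) In (8), replace $\sigma$ by $J_S\sigma$, where $J_S$ indicates that $W_i\le\lambda/n$ for some $i\in T_S$. Put $\bar J=E_SJ_S\in\{0,\frac12,1\}$, so that $\Pr(\bar J>0)\sim\lambda$. When $\bar J=0$, we have $r_1=r_2=\mathrm{Rem}=0$.

Condition on the two indicators, which are independent of all the $(A_i,Y_i)$. The proof of Theorem 2 applies with $J_S\sigma$ in place of $\sigma$ and with integrals averaged over $S$. It gives $Es=O(1/n)$, and it gives (17) with the middle term multiplied by $\bar J$. Given $\bar J>0$, we therefore have $\hat k=2$ with probability tending to one, and Rem has conditional mean $O(\lambda^2)$. Hence $\sqrt{Er_{\hat k}^2}$ has exact order $\lambda^{5/2}$, whereas $\sqrt{Er_{\tilde k}^2}$, $\sqrt{\ell_n/n}$, $\sqrt{Es}$ and $E\,\mathrm{Rem}$ are all $O(\lambda^3)$. $\square$
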